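# The knapsack problem with neighbor constraints on superclasses of directed co-graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** Directed co-graphs are characterized by eight forbidden induced subdigraphs, and the one-neighbor and all-neighbors knapsack problems can be solved on them in pseudo-polynomial time. We determine which of the eight subdigraphs are needed for this. Assuming P ≠ NP, the one-neighbor problem needs exactly five of them for general sizes and profits, and exactly one for uniform sizes and profits. The all-neighbors problem needs exactly four in both cases. This classifies the four problems on all 256 classes defined by subsets of the eight subdigraphs. Our algorithm for the general one-neighbor problem extends to digraphs whose prime quotients have independence number at most $a$. For fixed $a$ it is pseudo-polynomial and yields an FPTAS, in particular on all tournaments. If the bound $a$ is supplied with the input, a randomized algorithm solves the problem in time $2^a$ times a polynomial in the number of items, the capacity, and the profit sum.

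**Keywords** Knapsack problem · Neighbor constraints · Directed co-graphs · Forbidden induced subdigraphs · Independence number

**Mathematics Subject Classification** 05C85 · 90C39 · 05C20

## 1 Introduction

Knapsack problems in which a digraph on the items restricts the admissible selections arise in scheduling, investment planning, and network formation, see Borradaile et al. (2012). They are strongly NP-hard, so one looks for digraphs on which they remain pseudo-polynomial. Goebbels et al. (2022) showed that directed co-graphs, minimal series-parallel digraphs, and directed trees have this property. We ask which features of directed co-graphs are responsible.

A *digraph* $G=(A,E)$ has no loops, unless stated otherwise, but may have opposite arcs. The successors and predecessors of $v$ form the sets $N^+(v)$ and $N^-(v)$, and $v$ is a *sink* if $N^+(v)=\emptyset$. We write $u\leftrightarrow v$ if both arcs between $u$ and $v$ exist (a *digon*), and $u\to v$ if only $(u,v)$ exists (a *one-way arc*). The underlying undirected graph is $\mathrm{un}(G)$, and $G[S]$ is the subdigraph induced by $S$.

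The *independence number* $\alpha(G)$ is the largest number of pairwise non-adjacent vertices. Digraphs with $\alpha(G)=1$, such as tournaments, are *semicomplete*. A *module* is a set $M\subseteq A$ such that each vertex outside $M$ has arcs to all or none of $M$, and arcs from all or none of $M$. A digraph with at least three vertices is *prime* if its only non-empty modules are the singletons and $A$.

A set $S\subseteq A$ is a *one-neighbor set* if each $v\in S$ is a sink of $G$ or has a successor in $S$. It is *closed* if $N^+(v)\subseteq S$ for all $v\in S$. We study the following problems of Borradaile et al. (2012).

**Name** Knapsack with one-neighbor constraint (KP1N)
**Instance** A digraph $G=(A,E)$ on $n$ items, a capacity $c\in\mathbb N_0$, sizes $s(v)\in\{0,\dots,c\}$, and profits $p(v)\in\mathbb N_0$.
**Task** Maximize $p(S)$ over all one-neighbor sets $S$ with $s(S)\le c$.

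**Name** Knapsack with all-neighbors constraint (KPaN)
**Instance** As for KP1N.
**Task** Maximize $p(S)$ over all closed sets $S$ with $s(S)\le c$.

These are the *general* problems. In the *uniform* problems all sizes and profits equal 1. We put $P=p(A)$, denote the optimal value by OPT, and count an addition or comparison of sizes as one step.

For a set $\mathcal F$ of digraphs, let $\mathrm{Free}(\mathcal F)$ be the class of digraphs with no induced subdigraph isomorphic to a member of $\mathcal F$. By Crespelle and Paul (2006), the *directed co-graphs* are exactly the members of $\mathrm{Free}(\{H_1,\dots,H_8\})$, for the eight prime digraphs in Table 1.

**Table 1** The forbidden subdigraphs, in our numbering. Pairs that are not listed are non-adjacent

| Not semicomplete | Semicomplete |
|---|---|
| $H_1$: $v_1\to v_2\to v_3$ | $H_6$: $v_1\to v_2\to v_3\to v_1$ |
| $H_2$: $v_1\to v_2\leftrightarrow v_3$ | $H_7$: $v_1\to v_2\to v_3\leftrightarrow v_1$ |
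| $H_3$: $v_1\leftarrow v_2\leftrightarrow v_3$ | $H_8$: $v_1\to v_2\leftarrow v_3\to v_4$ and $v_3\leftrightarrow v_1\leftrightarrow v_4\leftrightarrow v_2$ |
| $H_4$: $v_1\to v_2\leftarrow v_3\to v_4$ | |
| $H_5$: $v_1\leftrightarrow v_2\leftrightarrow v_3\leftrightarrow v_4$ | |

Our question is: *which of these eight digraphs must be forbidden to keep KP1N and KPaN tractable?* Table 2 gives the answer. For each problem there is one set of indispensable digraphs, and the others can all be admitted simultaneously.

**Table 2** Complexity on $\mathrm{Free}(\mathcal F)$ for $\mathcal F\subseteq\{H_1,\dots,H_8\}$

| Problem | Condition | If it holds | If it fails | Theorem |
|---|---|---|---|---|
| Uniform KPaN | $H_1,\dots,H_4\in\mathcal F$ | $\mathcal O(n^3)$ | Strongly NP-hard | 3 |
| General KPaN | $H_1,\dots,H_4\in\mathcal F$ | $\mathcal O(n(P+1)\max\{n,P+1\})$, FPTAS | Strongly NP-hard | 3 |
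| General KP1N | $H_1,\dots,H_5\in\mathcal F$ | $\mathcal O(n^2(P+1)(P+n))$, FPTAS | NP-hard to approximate within $1-1/e+\varepsilon$ | 4 |
| Uniform KP1N | $H_1\in\mathcal F$ | Polynomial | Strongly NP-hard | 5 |

The main work concerns general KP1N, where the tractable class contains all semicomplete digraphs. There are $2^{\Theta(n^2)}$ of these on $n$ vertices, so they have unbounded directed clique-width. We use instead that the sinks of every induced subdigraph are pairwise non-adjacent. This leads to the *modular independence number* $\mu(G)\le\alpha(G)$ of Sect. 3.1 and to the results in Table 3.

**Table 3** General KP1N on digraphs with $\mu(G)\le a$

| Setting | Runtime | Theorem |
|---|---|---|
| Deterministic, $a$ fixed | $\mathcal O(n^{2a}(P+1)(P+n))$, FPTAS | 1 |
| Randomized, $a$ given with the input | $2^a\,(n+c+P)^{\mathcal O(1)}$ | 2 |

Besides Goebbels et al. (2022), the closest work is that of Dey et al. (2025), who give pseudo-polynomial algorithms for both problems on digraphs of bounded treewidth. Gourvès et al. (2018) solve the subset sum version of KPaN on tournaments. There the closed sets form a chain, whereas a tournament can have exponentially many one-neighbor sets. To our knowledge, KP1N has not been solved on tournaments before. Gurski et al. (2021) study the classes obtained by forbidding more digraphs than $H_1,\dots,H_8$.

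Fomin et al. (2026) parameterize path and cycle problems on undirected graphs by the independence number. Algebraic methods detect trees with few leaves (Björklund et al. 2015) and spanning branchings (Björklund et al. 2016). Theorem 2 also searches for a structure with few leaves, but its vertex set is unknown and its runtime is exponential only in the number of leaves.

Section 2 contains auxiliary statements and all hardness proofs. Section 3 presents the two algorithms of Table 3, and Sect. 4 completes the classification.

## 2 Elementary results

The first lemma is the usual scaling argument (Ibarra and Kim 1975), in a form that allows zero profits.

**Lemma 1** *If general KP1N or KPaN can be solved on a class of digraphs in time polynomial in $n$ and $P$, then it has an FPTAS on that class.*

*Proof* Let $S^*$ be optimal with $p(S^*)>0$. We guess the largest profit $p^*$ in $S^*$ and put $\delta=\varepsilon p^*/n$. The profits $p'(v)=\lfloor\min\{p(v),p^*\}/\delta\rfloor$ sum to at most $n^2/\varepsilon$. An optimal solution $S$ for $p'$ satisfies
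$$p(S)\ge\delta p'(S)\ge\delta p'(S^*)\ge p(S^*)-n\delta\ge(1-\varepsilon)\,\mathrm{OPT}.\qquad\square$$

Next we track the possible sinks of a set while reading it once, in the spirit of the quasi-kernel construction of Chvátal and Lovász (1974). Let $Q$ be a digraph on $[q]=\{1,\dots,q\}$. For an independent set $K$ and a vertex $i$, define
$$K*i=\begin{cases}K,&\text{if }N^+(i)\cap K\neq\emptyset,\\ (K\setminus N^-(i))\cup\{i\},&\text{otherwise.}\end{cases}$$
For $J=\{j_1<\dots<j_r\}\ne\emptyset$ let $K(J)=(\cdots((\emptyset*j_1)*j_2)\cdots)*j_r$.

**Lemma 2** *All sets arising in the computation of $K(J)$ are independent. The set $K(J)$ is a non-empty subset of $J$ and contains every sink of $Q[J]$.*

*Proof* A vertex is inserted only if it has no successor in the current set, and its predecessors are then removed. This preserves independence, and $K*i$ is never empty. A vertex of $J$ is rejected or removed only because it has a successor in $J$. □

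**Example 1** In the triangle $1\to2\to3\to1$, reading $J=\{1,2,3\}$ produces $\{1\},\{2\},\{3\}$. Thus $K(J)$ may contain vertices that are not sinks.

**Lemma 3** *Let $D$ be a digraph on a vertex set $J$, with loops allowed, in which every vertex has a successor. Then there is a map $f:J\to J$ such that every $(i,f(i))$ is an arc and $|J\setminus f(J)|\le\alpha(D)$. Here $\alpha$ ignores loops.*

*Proof* By Gallai and Milgram (1960), $J$ can be partitioned into at most $\alpha(D)$ directed paths. Let $f$ follow these paths and map the last vertex of each to any of its successors. Only first vertices of paths can lie outside $f(J)$. □

For the hardness results let $\mathcal D_i=\mathrm{Free}(\{H_j: j\ne i\})$. If $\mathcal F\subseteq\{H_1,\dots,H_8\}$ and $H_i\notin\mathcal F$, then $\mathcal D_i\subseteq\mathrm{Free}(\mathcal F)$. We use three facts that can be read off Table 1.

- **(F1)** All $H_j$ except $H_1$ and $H_4$ contain a directed cycle, possibly a digon.
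- **(F2)** In $H_1,H_6,H_7$, some vertex is both the head and the tail of one-way arcs.
- **(F3)** In $H_2$ and $H_8$, the head of some one-way arc lies on a digon. In $H_3$ and $H_8$, the tail of some one-way arc lies on a digon.

The case $i=5$ of the next proposition is due to Borradaile et al. (2012), and the other cases vary their reduction.

**Proposition 1** *For $1\le i\le5$ and $\varepsilon>0$, general KP1N on $\mathcal D_i$ is NP-hard to approximate within $1-1/e+\varepsilon$, even if all sizes and profits are 0 or 1.*

*Proof* In Maximum Coverage we are given a family $\mathcal C$ of non-empty sets with union $U$, and want to cover as many elements as possible by $k\ge1$ of the sets. This is NP-hard to approximate within $1-1/e+\varepsilon$ (Feige 1998).

Each $u\in U$ becomes an item of size 0 and profit 1, and each $C\in\mathcal C$ an item of size 1 and profit 0. All further items have size and profit 0, and $c=k$. We define five digraphs.

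- $G_1$ has a further item $(u,C)$ and arcs $u\to(u,C)\to C$ whenever $u\in C$.
- $G_2$ has $u\to C$ whenever $u\in C$, a further item $o$, and digons between all members of $\mathcal C\cup\{o\}$.
- $G_3$ has digons between all members of $\mathcal C$. It has $u\leftrightarrow C$ if $u\in C$, and $C\to u$ otherwise.
- $G_4$ has $u\to C$ whenever $u\in C$.
- $G_5$ has $u\leftrightarrow C$ whenever $u\in C$.

In each $G_i$, a one-neighbor set that contains $u$ contains some set $C\ni u$. Conversely, a non-empty subfamily together with the elements it covers is a one-neighbor set, after we add $o$ in $G_2$, or the items $(u,C)$ of the chosen sets in $G_1$. So the reduction preserves objective values. It remains to show $G_i\in\mathcal D_i$.

The digraphs $G_1$ and $G_4$ are acyclic, so (F1) applies. In $G_1$, a vertex with two predecessors belongs to $\mathcal C$, and each of these predecessors has only one successor. This excludes $H_4$. In $G_4$ there is no path with two arcs, which excludes $H_1$. The digraph $G_5$ has no one-way arc, so it can contain only $H_5$.

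In $G_2$, all one-way arcs lead from $U$ to $\mathcal C$, and no vertex of $U$ lies on a digon. By (F2) and (F3), this excludes $H_1,H_3,H_6,H_7,H_8$. The heads of one-way arcs and the vertices on digons are pairwise adjacent, which excludes $H_4$ and $H_5$.

In $G_3$, all one-way arcs lead from $\mathcal C$ to $U$, so (F2) excludes $H_1,H_6,H_7$. Every vertex with a non-neighbor lies in the independent set $U$, which excludes $H_2,H_4,H_5$. The heads of one-way arcs are pairwise non-adjacent, which excludes $H_8$. □

The following proof uses the cycle gadget of Borradaile et al. (2012).

**Proposition 2** *Uniform KP1N is strongly NP-hard on $\mathcal D_1$.*

*Proof* We reduce from Exact Cover by 3-Sets (Garey and Johnson 1979). Let $|U|=3t$, and let $\mathcal C$ be a family of 3-element sets with union $U$. In $G_1$, extend each vertex $C$ to a directed cycle on $\lambda=6t+1$ vertices, using new vertices. The result has no digon and no directed triangle, and $H_4$ is excluded as before. Hence it lies in $\mathcal D_1$.

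Put $c=t(\lambda+3)+3t<(t+1)\lambda$. A one-neighbor set contains each cycle entirely or avoids it, and at most $t$ cycles fit. If the sets of $r$ chosen cycles cover $m$ elements, the largest one-neighbor set with exactly these cycles has $r(\lambda+3)+m$ vertices. Thus $\mathrm{OPT}=c$ if and only if $t$ sets cover $U$. □

For KPaN we adapt the reduction from Clique of Johnson and Niemi (1983).

**Proposition 3** *For $1\le i\le4$, uniform KPaN is strongly NP-hard on $\mathcal D_i$.*

*Proof* Let $(V,\mathcal E)$ be a graph, $2\le k\le|V|$, and $I=\{(e,v):v\in e\in\mathcal E\}$. We define digraphs on $V\cup\mathcal E\cup I$, omitting $I$ in the last case.

- $G'_1$ has the arcs $e\to(e,v)\to v$.
- $G'_2$ has the arcs $e\to(e,v)$. For each $v$, it has digons between all of $v$ and the pairs $(e,v)$.
- $G'_3$ has the arcs $(e,v)\to v$. For each $e$, it has digons between all of $e$ and its two pairs $(e,v)$.
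- $G'_4$ has the arcs $e\to v$ for $v\in e$.

As in Proposition 1, $G'_1\in\mathcal D_1$ and $G'_4\in\mathcal D_4$. In $G'_2$ and $G'_3$, (F2) excludes $H_1,H_6,H_7$, and the digons form disjoint cliques, which excludes $H_5$. In $G'_2$, the tail of a one-way arc lies on no digon, and its head receives no other one-way arc. This excludes $H_3,H_8,H_4$. The reversed statements hold in $G'_3$ and exclude $H_2,H_8,H_4$.

Put $\beta=|I|+1$ and $\gamma=(|V|+1)\beta$. Replace each $v\in V$ by a module of $\beta$ vertices and each $e\in\mathcal E$ by a module of $\gamma$ vertices, with digons between all vertices inside each of these *blocks*. Every $H_j$ is prime and lacks some arc, so an induced copy meets each block at most once. The new digraph therefore stays in $\mathcal D_i$.

Let $c=\binom k2\gamma+k\beta+|I|$. A closed set contains each block entirely or avoids it. The other blocks reachable from the block of $e$ are exactly those of its two ends. So a $k$-clique gives a closed set $S$ with $\binom k2\gamma\le|S|\le c$.

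Conversely, let $S$ be such a set. Since $|V|\beta+|I|<\gamma$, it contains exactly $\binom k2$ edge blocks. Since $|I|<\beta$, it contains at most $k$ vertex blocks. These edges and vertices form a $k$-clique. □

## 3 Knapsack problems on digraphs of small modular independence number

### 3.1 Modular independence number

The *modular decomposition* of a digraph is a rooted tree of modules that can be computed in linear time (McConnell and de Montgolfier 2005). Its root is $A$, its leaves are the singletons, and each inner node $M$ is partitioned by its children $M_1,\dots,M_q$, where $q\ge2$. The *quotient* $Q$ at $M$ has vertex set $[q]$, and has the arc $(i,j)$ if all arcs from $M_i$ to $M_j$ exist. It is isomorphic to an induced subdigraph of $G$. Every quotient is edgeless, has all possible arcs, is a transitive tournament, or is prime.

The next definition follows the pattern of modular-width (Gajarský et al. 2013), but measures quotients by their independence number.

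**Definition 1** The *modular independence number* $\mu(G)$ is the maximum of 1 and the numbers $\alpha(Q)$ for the prime quotients $Q$ of $G$.

Clearly $\mu(G)\le\alpha(G)$. We split every node with an edgeless quotient into binary nodes. Afterwards every quotient has $q=2$ or $\alpha(Q)\le\mu(G)$, and the numbers $q$ sum to less than $2n$.

In what follows, one-neighbor sets always refer to the whole digraph $G$.

**Lemma 4** *Let $M$ be an inner node, $S\subseteq M$, and $J=\{i:S\cap M_i\ne\emptyset\}$. Then $S$ is a one-neighbor set if and only if $S\cap M_i$ is a one-neighbor set for every sink $i$ of $Q[J]$.*

*Proof* If $i\in J$ has a successor $j\in J$, every vertex of $S\cap M_i$ has a successor in $S\cap M_j$. If $i$ is a sink of $Q[J]$, all successors in $S$ of vertices in $S\cap M_i$ lie in $S\cap M_i$. □

### 3.2 One-neighbor problems by dynamic programming

For a node $M$ and $0\le p\le P$, let $\hat F(M,p)$ be the minimum size of a non-empty subset of $M$ with profit $p$. Let $F(M,p)$ be the same minimum over one-neighbor sets. The minimum of an empty set is $\infty$. Tables of this kind are also used by Goebbels et al. (2022). The new step is the treatment of prime quotients.

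**Theorem 1** *For every fixed $a\ge1$, general KP1N can be solved on digraphs with $\mu(G)\le a$ in $\mathcal O(n^{2a}(P+1)(P+n))$ time, and it has an FPTAS on these digraphs.*

*Proof* The standard knapsack recursion gives all tables $\hat F$ in $\mathcal O(n^2(P+1))$ time. We compute $F$ bottom-up. At a leaf $\{v\}$, we have $F=\hat F$ if $v$ is a sink of $G$, and $F=\infty$ otherwise.

Let $M$ be an inner node with quotient $Q$. A *guess* is a pair $(T_0,T_1)$ of disjoint subsets of $[q]$ whose union is non-empty and independent. It predicts the set $K(J)$ of Lemma 2, split into the sinks of $Q[J]$ and the remaining vertices.

For each guess we build an acyclic network. Its states are $(i,K,X,p)$, where $0\le i\le q$, $K$ is independent in $Q$, $X\subseteq T_1$, and $0\le p\le P$. The set $X$ holds the members of $T_1$ for which no successor has been chosen yet. The state $(i-1,K,X,p)$ has two kinds of outgoing arcs:

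- A *skip arc* of length 0 leads to $(i,K,X,p)$.
- For $0\le p'\le\min\{p(M_i),P-p\}$, a *take arc* leads to $(i,\,K*i,\,X\setminus N^-(i),\,p+p')$. Its length is $F(M_i,p')$ if $i\in T_0$, and $\hat F(M_i,p')$ otherwise.

We claim that $F(M,p)$ is the minimum, over all guesses, of the distance from $(0,\emptyset,T_1,0)$ to $(q,T_0\cup T_1,\emptyset,p)$.

Consider such a path of finite length, and let $J$ be the set of indices at which it uses take arcs. Then $J\ne\emptyset$ and $K(J)=T_0\cup T_1$, and every member of $T_1$ has a successor in $J$. By Lemma 2, all sinks of $Q[J]$ lie in $T_0$. Choose subsets of the $M_i$ that attain the lengths of the take arcs. By Lemma 4, their union is a non-empty one-neighbor set. Its profit is $p$ and its size is the length of the path.

Conversely, let $S\subseteq M$ be a non-empty one-neighbor set of profit $p$, and let $J$ be as in Lemma 4. Let $T_0$ be the set of sinks of $Q[J]$, and let $T_1=K(J)\setminus T_0$. By Lemma 2 this is a guess. Taking each $i\in J$ with $p'=p(S\cap M_i)$ and skipping the other indices gives a path to the required state. By Lemma 4, its length is at most $s(S)$. This proves the claim.

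There are $\mathcal O(q^a)$ guesses and $\mathcal O(q^a)$ pairs $(K,X)$, also when $q=2$. Each network therefore has $\mathcal O(q^a(P+1)(P+q))$ arcs. Since $\sum q^{2a}\le(2n)^{2a}$, the runtime follows. Finally,
$$\mathrm{OPT}=\max\bigl(\{0\}\cup\{p:F(A,p)\le c\}\bigr),$$
an optimal set is found by backtracking, and Lemma 1 gives the FPTAS. □

If $\alpha(G)\le a$, we can take $Q=G$ with singleton children. Each state then has at most two outgoing arcs of finite length.

**Corollary 1** *For fixed $a$, general KP1N can be solved on digraphs with $\alpha(G)\le a$ in $\mathcal O(n^{2a+1}(P+1))$ time. In particular, $\mathcal O(n^3(P+1))$ time suffices on semicomplete digraphs.*

### 3.3 One-neighbor problems by determinants

We now remove $a$ from the exponent of $n$. By Lemma 3, a solution is certified by a choice of successors that misses only few vertices. We collect all such certificates in one polynomial and evaluate it as a determinant.

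Let $\mathbb F$ be a field of characteristic 2, and let
$$R=\mathbb F[\theta_1,\dots,\theta_d]/(\theta_1^2,\dots,\theta_d^2),\qquad\mathfrak m=(\theta_1,\dots,\theta_d).$$
Then $\mathfrak m^{d+1}=0$. Every element of $\mathfrak m$ has square zero, because squaring is additive in characteristic 2. Such algebras were used for path and packing problems by Koutis (2008) and Williams (2009). The next identity is reminiscent of the Lagrange–Good inversion formula (Good 1960) and of the change of variables in Berezin integrals. It has a short direct proof.

**Lemma 5** *Let $\Phi_1,\dots,\Phi_q\in R[x_1,\dots,x_q]$ have a common zero $\xi=(\xi_1,\dots,\xi_q)$ with all $\xi_i\in\mathfrak m$. Then the coefficient of $x_1\cdots x_q$ in $\Phi_1\cdots\Phi_q$ equals*
$$\det\Bigl(\frac{\partial\Phi_j}{\partial x_i}(\xi)\Bigr)_{i,j}.$$

*Proof* The coefficient of $x_i$ in $(x_i+\xi_i)^m$ is 1 for $m=1$. It is 0 for all other $m$, since $2=0$ and $\xi_i^2=0$. Hence the substitution $x\mapsto x+\xi$ does not change the coefficient of $x_1\cdots x_q$ in any polynomial.

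After this substitution, no $\Phi_j$ has a constant term. The part of degree $q$ of their product is therefore the product of their linear parts. Its coefficient of $x_1\cdots x_q$ is the permanent of the displayed matrix, which equals the determinant in characteristic 2. □

**Theorem 2** *There is a randomized algorithm that takes an instance of general KP1N and an integer $a\ge1$, and runs in $2^a(n+c+P)^{\mathcal O(1)}$ time. It always returns a one-neighbor set of size at most $c$. If $\mu(G)\le a$, this set is optimal with probability at least $2/3$.*

*Proof* We may assume $a\le n$. Put $d=\max\{a,2\}$. If $\mu(G)\le a$, then all quotients satisfy $\alpha(Q)\le d$.

We first solve an exact-weight problem. Let $w:A\to\mathbb N_0$ and $W=w(A)$. For a node $M$, let $\hat\Omega(M)$ be the set of weights of non-empty subsets of $M$, and let $\Omega(M)$ be the set of weights of non-empty one-neighbor sets in $M$. The sets $\hat\Omega(M)$ come from the subset sum recursion. At a leaf, $\Omega(\{v\})$ is $\{w(v)\}$ if $v$ is a sink of $G$, and empty otherwise. We compute the other sets $\Omega(M)$ bottom-up.

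*Configurations.* At an inner node $M$, define
$$\Omega_{ij}=\begin{cases}\Omega(M_i),&\text{if }i=j,\\ \hat\Omega(M_i),&\text{if }(i,j)\text{ is an arc of }Q,\\ \emptyset,&\text{otherwise.}\end{cases}$$
A *configuration* $(J,f,\omega)$ consists of a set $J\subseteq[q]$, a map $f:J\to J$, and numbers $\omega_i\in\Omega_{i,f(i)}$ for $i\in J$. Its *weight* is $\sum_i\omega_i$, and its *leaves* are the elements of $J\setminus f(J)$.

Every sink of $Q[J]$ is a fixed point of $f$. By Lemma 4, the weight of a configuration with $J\neq\emptyset$ therefore lies in $\Omega(M)$.

Conversely, let $S\subseteq M$ be a non-empty one-neighbor set, with $J$ as in Lemma 4. Add loops at the sinks of $Q[J]$, apply Lemma 3, and put $\omega_i=w(S\cap M_i)$. By Lemma 4, this gives a configuration of weight $w(S)$, and it has at most $\alpha(Q)$ leaves.

*The generating polynomial.* With indeterminates $y_{ij\omega}$, $z_{jk}$, and $\tau$, put
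$$b_{ij}=\sum_{\omega\in\Omega_{ij}}y_{ij\omega}\,\tau^\omega,\qquad\ell_j=\sum_{k=1}^dz_{jk}\,\theta_k,$$
$$\Phi_j=x_j+\ell_j+\Bigl(\prod_{i=1}^q(1+b_{ij}x_i)-1\Bigr).\tag{1}$$
Let $Z$ be the coefficient of $x_1\cdots x_q$ in $\Phi_1\cdots\Phi_q$.

In the expansion, each factor $\Phi_j$ contributes one of three kinds of terms: the first summand $x_j$, the summand $\ell_j$, or $\prod_{i\in B_j}b_{ij}x_i$ for a non-empty set $B_j$. Let $J$ be the set of indices that do not contribute the first summand. Every $x_i$ occurs exactly once if and only if the sets $B_j$ partition $J$. They are then the non-empty fibers $f^{-1}(j)$ of a map $f:J\to J$, and $\ell_j$ is contributed exactly by its leaves. Thus
$$Z=\sum_{(J,f,\omega)}\tau^{\sum_i\omega_i}\prod_{i\in J}y_{i,f(i),\omega_i}\prod_{j\in J\setminus f(J)}\ell_j.\tag{2}$$

Let $Z_r$ be the coefficient of $\theta_1\cdots\theta_r$ in $Z$, where $Z_0$ is the part free of all $\theta_k$. Exactly the configurations with $r$ leaves contribute to $Z_r$. Each contributes one monomial for every bijection $\pi$ from its leaves to $[r]$, with $z$-part $\prod_jz_{j,\pi(j)}$. The $y$-part determines the configuration, so no monomials cancel. Removing the empty configuration, we write
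$$Z_0+\dots+Z_d-1=\sum_{t=0}^Wg_t(y,z)\,\tau^t.\tag{3}$$
Each $g_t$ has degree at most $2q$. If $g_t\ne0$, then $t\in\Omega(M)$. The converse holds if $\alpha(Q)\le d$.

*Evaluation.* Substitute elements of $\mathbb F$ for $y$, $z$, and $\tau$. Write $\Phi(x)=\ell+Lx+\Psi(x)$, where $L_{ji}=\delta_{ij}+b_{ij}\in\mathbb F$ and all terms of $\Psi$ have degree at least 2. Suppose that $L$ is invertible, and define
$$\xi^{(0)}=0,\qquad\xi^{(r+1)}=\xi^{(r)}+L^{-1}\Phi(\xi^{(r)})=L^{-1}\bigl(\ell+\Psi(\xi^{(r)})\bigr).\tag{4}$$

All entries of these vectors lie in $\mathfrak m$. If two such vectors agree modulo $\mathfrak m^r$, their images under $\Psi$ agree modulo $\mathfrak m^{r+1}$. By induction, $\xi^{(r+1)}$ and $\xi^{(r)}$ agree modulo $\mathfrak m^{r+1}$. Hence $\xi^{(d+1)}=\xi^{(d)}$, and $\xi=\xi^{(d)}$ is a zero of $\Phi$. Lemma 5 gives
$$Z=\det\Bigl(\delta_{ij}+b_{ij}\prod_{h\ne i}(1+b_{hj}\xi_h)\Bigr)_{i,j}.\tag{5}$$

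Using the product form (1) and a division-free determinant algorithm (Berkowitz 1984), we evaluate (4) and (5) with polynomially many operations in $R$. A multiplication in $R$ is a subset convolution and takes $\mathcal O(d^22^d)$ field operations (Björklund et al. 2007). So Algorithm 1 takes $2^d(n+W)^{\mathcal O(1)}$ field operations.

*Error probability.* By induction over the tree, the computed sets are always subsets of the true sets $\Omega(M)$. Now let $\mu(G)\le a$, and suppose that the sets of the children of $M$ are correct.

For fixed $\tau$, the polynomial $\det L$ in $y$ has degree at most $q$ and constant term 1. A non-zero polynomial of degree $m$ vanishes at a random point with probability at most $m/|\mathbb F|$ (Schwartz 1980). We apply this to the $W+1$ determinants and to the non-zero $g_t$. The node $M$ fails with probability at most $3q(W+1)/|\mathbb F|$, so some node fails with probability at most $6n(W+1)/|\mathbb F|$. Let $|\mathbb F|$ be the least power of 2 that makes this at most $1/(3n+3)$.

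*Solving KP1N.* Put $w(v)=p(v)+(P+1)s(v)$. Then $w(S)$ determines both $p(S)$ and $s(S)$, and $W\le P+(P+1)nc$. Compute $\Omega(A)$, and choose a weight $t\in\Omega(A)$ of maximum profit among those of size at most $c$. If there is none, return $\emptyset$.

Otherwise, test the items in turn. *Discard* an item by setting its weight to $t+1$ if $t$ still belongs to $\Omega(A)$ afterwards, and restore its weight if not. Suppose that all computations are correct. Then some one-neighbor set of weight $t$ avoids all discarded items. It contains every other item, since that item could otherwise have been discarded. So the remaining items form an optimal solution.

We check the constraints for this set and return $\emptyset$ if the check fails. There are $n+1$ computations of $\Omega(A)$, so all are correct with probability at least $2/3$. □

**Algorithm 1** Compute $\Omega(M)$ from the sets of the children of $M$.

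> Choose all $y_{ij\omega}$ and $z_{jk}$ independently and uniformly from $\mathbb F$.
> **for** $W+1$ distinct values $\tau\in\mathbb F$ **do**
> &emsp;**if** $L$ is singular **then return** $\emptyset$
> &emsp;Compute $\xi$ by (4), $Z$ by (5), and the left side of (3).
> Interpolate to obtain the values $g_0(y,z),\dots,g_W(y,z)$.
> **return** $\{t:g_t(y,z)\ne0\}$

**Corollary 2** *For every constant $\kappa$, uniform KP1N can be solved in randomized polynomial time on digraphs with $\mu(G)\le\kappa\log n$. The same holds for general KP1N if $c$ and $P$ are polynomially bounded in $n$.*

## 4 Knapsack problems on superclasses of directed co-graphs

### 4.1 Superclasses of directed co-graphs

Throughout this section, $\mathcal F\subseteq\{H_1,\dots,H_8\}$. A neighbor $u$ of a vertex $v$ has one of three *types* at $v$, according to whether $v\to u$, $v\leftarrow u$, or $v\leftrightarrow u$.

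**Lemma 6** *In a digraph without induced $H_1,H_2,H_3$, two non-adjacent neighbors of a vertex $v$ have the same type at $v$.*

*Proof* The three pairs of distinct types induce $H_1$, $H_2$, and $H_3$. □

The next lemma resembles the decomposition of quasi-transitive digraphs by Bang-Jensen and Huang (1995).

**Lemma 7** *Every $G\in\mathrm{Free}(\{H_1,\dots,H_5\})$ satisfies $\mu(G)=1$.*

*Proof* Let $Q$ be a prime quotient of $G$. It also avoids $H_1,\dots,H_5$. Suppose that $\mathrm{un}(Q)$ has an induced path $v_1v_2v_3v_4$, and apply Lemma 6 at $v_2$ and $v_3$. If $v_2\leftrightarrow v_3$, the path induces $H_5$. Otherwise it induces $H_4$.

So $\mathrm{un}(Q)$ has no induced path on four vertices. By Seinsche (1974), $\mathrm{un}(Q)$ or its complement is disconnected. In the first case, the components are modules and hence singletons. Then $Q$ is edgeless, which contradicts primality.

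In the second case, let $C$ be a component of the complement. A vertex $v\notin C$ is adjacent to all of $C$. Any two vertices of $C$ are linked by a sequence of non-adjacent pairs in $C$, so they have the same type at $v$ by Lemma 6. Thus $C$ is a module and hence a singleton. It follows that $Q$ is semicomplete. □

### 4.2 All-neighbors problems on superclasses of directed co-graphs

**Theorem 3** *If $H_1,\dots,H_4\in\mathcal F$, then general KPaN on $\mathrm{Free}(\mathcal F)$ can be solved in $\mathcal O(n(P+1)\max\{n,P+1\})$ time and has an FPTAS, and uniform KPaN can be solved in $\mathcal O(n^3)$ time. Otherwise even uniform KPaN is strongly NP-hard on $\mathrm{Free}(\mathcal F)$.*

*Proof* Hardness is Proposition 3. For the algorithm, let $X$ and $Y$ be distinct strong components with an arc $(x,y)$ from $X$ to $Y$. Then no arc leads from $Y$ to $X$.

Let $(x',x)$ be an arc in $X$. The vertices $x'$ and $y$ have different types at $x$, so they are adjacent by Lemma 6, and $x'\to y$. Likewise, $x\to y'$ for every arc $(y,y')$ in $Y$. By strong connectivity, all arcs from $X$ to $Y$ are present.

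Contract each strong component to one item, adding up sizes and profits. This preserves the closed sets. The resulting digraph is isomorphic to an induced subdigraph of $G$, so it avoids $H_1,\dots,H_4$. It is acyclic, so it avoids $H_5,\dots,H_8$ by (F1). Hence it is a directed co-graph.

Delete all items from which an item of size greater than $c$ is reachable. On directed co-graphs, general KPaN can be solved in $\mathcal O(n(P+1)\max\{n,P+1\})$ time (Goebbels et al. 2022, Theorem 1). Lemma 1 gives the FPTAS, and $P=n$ gives the uniform bound. □

### 4.3 One-neighbor problems on superclasses of directed co-graphs

**Theorem 4** *If $H_1,\dots,H_5\in\mathcal F$, then general KP1N on $\mathrm{Free}(\mathcal F)$ can be solved in $\mathcal O(n^2(P+1)(P+n))$ time and has an FPTAS. Otherwise it is NP-hard to approximate on $\mathrm{Free}(\mathcal F)$ within $1-1/e+\varepsilon$, for every $\varepsilon>0$, even with sizes and profits in $\{0,1\}$.*

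*Proof* The first part follows from Lemma 7 and Theorem 1, and the second from Proposition 1. □

Our results also settle the case of one arbitrary forbidden digraph.

**Corollary 3** *Let $H$ be a fixed digraph with at least two vertices. If $H$ has no arc, general KP1N on $\mathrm{Free}(\{H\})$ is pseudo-polynomial and has an FPTAS. Otherwise it is NP-hard to approximate within $1-1/e+\varepsilon$, for every $\varepsilon>0$.*

*Proof* If $H$ has no arc, the independence number is bounded and Theorem 1 applies. If $H$ has a digon, the digraphs $G_4$ of Proposition 1 avoid $H$. If $H$ has a one-way arc, the digraphs $G_5$ avoid $H$. □

**Theorem 5** *If $H_1\in\mathcal F$, then uniform KP1N on $\mathrm{Free}(\mathcal F)$ can be solved in polynomial time. Otherwise it is strongly NP-hard on $\mathrm{Free}(\mathcal F)$.*

*Proof* Hardness is Proposition 2. Let $G$ avoid $H_1$. Like Borradaile et al. (2012), we grow solutions from shortest cycles.

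In every strong component that no arc leaves, choose a *core*. If the component is a single vertex, this vertex is the core. Otherwise, the core is the vertex set of a shortest directed cycle in the component. A shortest cycle on four or more vertices is induced and would contain $H_1$. So the cores $B_1,\dots,B_r$ are pairwise non-adjacent one-neighbor sets with at most three vertices each.

Order the remaining vertices $v_1,\dots,v_g$ by non-decreasing distance to the union of the cores. Each $v_j$ has a successor in a core or among $v_1,\dots,v_{j-1}$.

Suppose that $g\ge2$, and put $r_0=\min\{r,2\}$. Number the cores so that $v_1$ has a successor in $B_1\cup\dots\cup B_{r_0}$, and $v_2$ has a successor in this union or equal to $v_1$. For $r_0\le j\le r$, the set $B_1\cup\dots\cup B_j$ remains a one-neighbor set if we add $v_1$, or both $v_1$ and $v_2$. The union of all cores can be extended by any initial segment of $v_1,\dots,v_g$. Hence one-neighbor sets of all cardinalities from $\min\{6,n\}$ to $n$ exist. If $c\ge6$, we obtain $\mathrm{OPT}=\min\{c,n\}$. If $c\le5$, we enumerate all solutions.

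Suppose that $g\le1$. If $g=1$, guess whether $v_1$ is chosen and, if so, a chosen successor of $v_1$. The remaining constraints then concern each core separately. Each core offers at most eight subsets, and a dynamic program over the total cardinality finds the best combination. □

## 5 Conclusions and outlook

The three semicomplete forbidden subdigraphs of directed co-graphs are not needed for the tractability of any of the four problems. Unless P = NP, general KP1N needs all five others, KPaN needs $H_1,\dots,H_4$, and uniform KP1N needs only $H_1$. General KP1N stays pseudo-polynomial whenever the prime quotients have bounded independence number, however many vertices they have.

The digraph $G_3$ of Proposition 1 has independence number $|U|$. Theorem 2 therefore includes the familiar $2^{|U|}$ bound for Maximum Coverage. Any smaller base in Theorem 2 would carry over to that problem, for sets of unrestricted size.

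Theorem 1 is deterministic and its number of steps does not depend on $c$, but $a$ appears in the exponent of $n$. Theorem 2 avoids this, but it uses randomness, is polynomial in $c$ rather than $\log c$, and needs the bound $a$ as input. We leave open whether KP1N can be solved in $f(\mu(G))\,(n+P+\log c)^{\mathcal O(1)}$ time for some function $f$. By the scaling in Lemma 1, this would give an approximation scheme whose runtime is a function of $\mu(G)$ times a polynomial in the input length and $1/\varepsilon$.
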